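# Subpolynomial Additive Guarantees for Impartial Selection with Few Nominations via Nested Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mechanism that chooses one of $n$ individuals from their nominations of each other is impartial if nobody's nominations affect whether they themselves are chosen. For at most $k$ nominations per individual, Cembrano, Fischer, Hannon, and Klimm gave a deterministic impartial mechanism that loses $O(\sqrt{kn})$ nominations relative to the most popular individual, and showed that a loss of $k$ is unavoidable. We construct a deterministic impartial mechanism with loss $2^{O(\sqrt{\log n\,\log(k+1)})}$. A loss of $n^{o(1)}$ is therefore achievable if and only if $k=n^{o(1)}$. For $k=O(n^\kappa)$ with fixed $\kappa\in(0,1/3)$, our exponent is strictly below the previous one of $(1+\kappa)/2$, and is at most $\sqrt\kappa+\kappa$. For $\kappa\ge1/3$ we obtain no improvement. We also show that $\sqrt{kn}$ is the right order for all $k$ under one additional requirement: a most popular individual must be unable to change the outcome whenever their number of nominations exceeds the guarantee.

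## 1 Introduction

When a society awards a prize to one of its members, or a committee appoints its chair, the voters are also the candidates. A voter with a realistic prospect of winning may then gain by withholding support from a rival. Holzman and Moulin [10] and Alon et al. [1] proposed to remove this incentive by requiring *impartiality*. Nominations are represented by the edges of a directed graph, and whether a vertex is selected must not depend on its outgoing edges.

Deterministic impartial mechanisms cannot approximate the maximum indegree within a constant factor [1, 10]. Caragiannis et al. [3] therefore studied *additive* guarantees, which bound the difference between the maximum indegree and the indegree of the selected vertex. Cembrano, Fischer, Hannon, and Klimm [5] discovered that such guarantees depend strongly on the number $k$ of nominations each voter may cast. Their twin threshold mechanism is deterministic and has a guarantee of $O(n^{(1+\kappa)/2})$ on graphs with $n$ vertices and outdegrees at most $k=O(n^\kappa)$. They also proved that no deterministic impartial mechanism has a guarantee below $k$.

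The two bounds meet when $k$ is linear in $n$, but are far apart for short ballots. With two or three nominations per voter, they place the optimal guarantee anywhere between a constant and $O(\sqrt n)$. We ask whether a polynomial loss is caused by the size of the electorate, or only by the length of the ballots.

### 1.1 Our Contribution

We show that a polynomial loss is unavoidable only when ballots have polynomial length. For every positive integer $J$ we give a deterministic impartial mechanism for outdegrees at most $k$ with guarantee

$$(2J+3)\cdot\max\Big\{(3k+3)^J,\ 3k\big\lceil (n/k)^{1/(J+1)}\big\rceil\Big\}.$$

It always selects a vertex and runs in polynomial time. The case $J=1$ recovers the bound $O(\sqrt{kn})$, the case $J=2$ gives $O(k^2+k^{2/3}n^{1/3})$, and a suitable growing $J$ gives $2^{O(\sqrt{\log n\log(k+1)})}$. Combined with the lower bound of [5], this shows that a guarantee of $n^{o(1)}$ is possible exactly when $k=n^{o(1)}$.

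For $k=\Theta(n^\kappa)$, the exponent $(1+\kappa)/2$ turns out to be suboptimal for every $\kappa<1/3$. The table compares the exponents for some values of $\kappa$. We do not determine the optimal exponent for any $\kappa\in(0,1)$.

| $\kappa$ | $0$ | $1/100$ | $1/25$ | $1/9$ | $1/4$ | $1/3$ |
|---|---|---|---|---|---|---|
| upper bound of [5] | $1/2$ | $101/200$ | $13/25$ | $5/9$ | $5/8$ | $2/3$ |
| our upper bound | $o(1)$ | $1/10$ | $1/5$ | $1/3$ | $1/2$ | $2/3$ |
| lower bound of [5] | $0$ | $1/100$ | $1/25$ | $1/9$ | $1/4$ | $1/3$ |

The mechanism maintains $J$ nested shortlists and deletes the outgoing edges of shortlisted vertices, fractionally and one edge at a time. All shortlists are determined together, by a fixed point of a map that is nonexpansive in the $\ell_1$-norm. One inequality for this map serves two purposes. Applied to two fixed points, it shows that they have the same winner, which yields impartiality. Applied to a fixed point and a nearby lattice point, it shows that the shortlists are nearly integral, which ensures that a good vertex reaches the last one.

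We complement the construction with a lower bound that identifies the source of the square root. The analysis in [5] proceeds by showing that vertices with large indegree have no influence on which edges count. We prove that a guarantee of $\Omega(\sqrt{kn})$ is unavoidable if vertices of maximum indegree cannot influence the outcome whenever their indegree exceeds the guarantee. This is tight up to a constant factor for all $k$. An asymptotically better mechanism must therefore sometimes let a most popular vertex decide which *other* vertex wins.

### 1.2 Related Work

The notion of impartiality goes back to de Clippel et al. [8]. For randomized selection with unrestricted outdegrees, Fischer and Klimm [9] found the optimal multiplicative guarantee, and Bousquet et al. [2] obtained near-optimal selection when the maximum indegree is large. Caragiannis et al. gave randomized mechanisms with additive guarantees in expectation [3] and mechanisms that use prior information [4].

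Deterministic mechanisms become more powerful when the number of winners may vary. Extending work of Tamura and Ohseto [11], Cembrano, Fischer, and Klimm [6] achieved an additive guarantee of $1$ with up to $k+1$ winners. For a single winner, deterministic mechanisms, and bounded outdegree, the best guarantee we have found in the literature is that of [5].

We take two ideas from [5]: deleting the outgoing edges of potential winners, and bounding the number of popular vertices by counting edges. Our argument that all fixed points give the same output resembles one of Eisenberg and Noe [7], who showed that all clearing vectors of a financial network give each firm the same equity. To compute the output we use the standard device of discounting a nonexpansive map.

## 2 Preliminaries

Let $[m]=\{1,\dots,m\}$ and $[m]_0=[m]\cup\{0\}$. Logarithms are to base $2$. Throughout, $n\ge2$, $k\in[n-1]$, and $N=[n]$.

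We follow the notation of [5]. The set $\mathcal G_n(k)$ consists of the directed graphs on $N$ without loops or parallel edges in which all outdegrees are at most $k$. For such a graph, $N^+(v)$ and $N^-(v)$ are the sets of out-neighbors and in-neighbors of $v$, $\delta^-(v)=|N^-(v)|$, and $\Delta=\max_v\delta^-(v)$. Two graphs in $\mathcal G_n(k)$ are *$v$-neighbors* if they differ only in the outgoing edges of $v$.

A (deterministic) *mechanism* $f$ assigns to each $G\in\mathcal G_n(k)$ a set $f(G)\subseteq N$ with at most one element. It is *impartial* if $f(G)=\{v\}$ implies $f(G')=\{v\}$ for every $v$-neighbor $G'$ of $G$. It is *$\alpha$-additive* if $\Delta-\sum_{v\in f(G)}\delta^-(v)\le\alpha$ for every $G\in\mathcal G_n(k)$.

We write $\|\cdot\|$ for the $\ell_1$-norm and $\langle x\rangle=\min\{1,\max\{0,x\}\}$ for the truncation of $x$ to $[0,1]$. If any two of the numbers $t_1,t_2,\dots$ differ by at least $1$, then for all $x,x'\in\mathbb R$,

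$$\sum_m\big|\langle x-t_m\rangle-\langle x'-t_m\rangle\big|\le|x-x'|. \tag{1}$$

Indeed, the $m$th term is the length of the part of $[t_m,t_m+1]$ between $x$ and $x'$, and these unit intervals have disjoint interiors.

## 3 Nested Deletion of Nominations

We begin with a simple mechanism. It only matches the known bound, but it shows how a fixed point can replace iterated deletion, and we will use it again in Section 4.

**Proposition 1.** *There is an impartial and $4\sqrt{kn}$-additive mechanism $f$ on $\mathcal G_n(k)$ such that $f(G)=f(G')$ whenever $G$ and $G'$ are $v$-neighbors and $\delta^-(v)\ge4\sqrt{kn}$.*

*Proof.* Let $t=\sqrt{kn}$ and consider the equations

$$y_v=\sum_{u\in N^-(v)}\Big\langle\frac{t+2k-y_u}{2k}\Big\rangle\qquad\text{for } v\in N.$$

Each $y_u$ occurs in at most $k$ sums, so the right-hand side is a contraction with factor $1/2$ and there is a unique solution. Select the vertex maximizing $(y_v,v)$ lexicographically if it has $y_v\ge t+2k$, and select no vertex otherwise.

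If $y_v\ge t+2k$, the edges of $v$ contribute nothing, so $y$ is also the solution for every $v$-neighbor. Such a vertex cannot change the outcome, and impartiality follows.

An edge $(u,v)$ contributes less than $1$ only if $\delta^-(u)\ge y_u>t$, which holds for at most $kn/t=t$ vertices $u$. Hence $\delta^-(v)-t\le y_v\le\delta^-(v)$ for all $v$. Since $k\le t$, every vertex with indegree at least $4t$ has $y_v\ge t+2k$. The loss is thus at most $t$ when a vertex is selected and less than $4t$ otherwise. ∎

The loss is large because as many as $\sqrt{kn}$ vertices may lose their edges, and these edges may share an endpoint. It is tempting to repeat the counting argument. If $r$ vertices have lost their edges, at most $kr/L$ vertices have lost more than $L$ nominations. These vertices and the apparent leader form a shorter list, which contains a vertex with indegree at least $\Delta-L$. We could restore the edges of everybody else and continue.

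There are two obstacles. A vertex that comes to light in a late round has already voted in the earlier ones, so all rounds must be determined simultaneously. Moreover, a shortlist that depends continuously on the votes may be spread thinly over many vertices, none of which loses its edges completely. Overcoming both leads to our main result.

**Theorem 1.** *Let $n\ge2$, $k\in[n-1]$, and let $J$ be a positive integer. Let*

$$K=3(k+1),\qquad b=\big\lceil(n/k)^{1/(J+1)}\big\rceil,\qquad L=\max\{K^J,\,3kb\}.$$

*Then there is an impartial and $(2J+3)L$-additive mechanism on $\mathcal G_n(k)$. It always selects a vertex and can be evaluated in time polynomial in $n$.*

**Corollary 1.** *The following hold for deterministic impartial mechanisms on $\mathcal G_n(k)$.*

1. *For all $n$ and $k$, there is a $2^{O(\sqrt{\log n\log(k+1)})}$-additive mechanism.*
2. *For $k=k(n)$, there is an $n^{o(1)}$-additive mechanism if and only if $k=n^{o(1)}$.*
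3. *For fixed $\kappa\in(0,1]$ and $k=O(n^\kappa)$, there is an $O(n^{\gamma(\kappa)})$-additive mechanism, where*
$$\gamma(\kappa)=\min_{J\in\{1,2,\dots\}}\max\Big\{J\kappa,\ \frac{1+J\kappa}{J+1}\Big\}.$$
*We have $\gamma(\kappa)\le\sqrt\kappa+\kappa$, and $\gamma(\kappa)<(1+\kappa)/2$ if $\kappa<1/3$.*

We call the mechanism behind Theorem 1 the *nested deletion mechanism*. It is built from a filter, which shortens a fractional list, and from staircase functions, which turn indegrees into scores.

**The filter.** The entries of a list are *slots* $(\ell,v)\in I=[n]_0\times N$, where $(\ell,v)$ stands for the claim that $v$ has score at least $\ell$. We write $\succ$ for the lexicographic order on $I$. For a positive integer $r$, define $F_r\colon[0,1]^I\to[0,1]^I$ by

$$F_r(z)_i=\min\Big\{\langle3z_i-1\rangle,\ \Big\langle r-\sum_{i'\succ i}\langle3z_{i'}\rangle\Big\rangle\Big\}.$$

As $z_i$ grows from $0$ to $1/3$, slot $i$ reserves one of $r$ places. Only afterwards does it begin to pass the filter. We measure how far a list is from being integral by

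$$\operatorname{frac}(z)=\sum_{i\in I}\min\{z_i,1-z_i\}.$$

The following properties are verified in Appendix A.

**Lemma 1.** *Let $z,z'\in[0,1]^I$.*

1. *At most $r$ coordinates of $F_r(z)$ are positive, and $F_r(z)_i>0$ implies $z_i>0$.*
2. *$\|F_r(z)-F_r(z')\|\le3\|z-z'\|$.*
3. *If $z_i=1$ and $\operatorname{frac}(z)\le(r-1)/3$, then $F_r(z)_{i^*}=1$ for some $i^*\succeq i$.*

**The staircases.** For $j\in[J]_0$ and $x\ge0$, let

$$\sigma_j(x)=\sum_{m=0}^\infty\Big\langle\frac{x-mL}{K^j}\Big\rangle.$$

Since $K^j\le L$, inequality (1) shows that $\sigma_j$ is Lipschitz with constant $K^{-j}$. On the interval $[mL,(m+1)L]$ it equals $m+\langle(x-mL)/K^j\rangle$. Hence

$$\sigma_j(0)=0\qquad\text{and}\qquad x/L\le\sigma_j(x)\le x/L+1. \tag{2}$$

All staircases thus approximate the same linear function, but later ones react less to a single edge.

**The stages.** For $j\in[J]_0$, let $r_j=kb^{J+1-j}$. Since $b\ge2$, we have $r_0\ge n$ and $2\le r_J\le L$. Given a vector $y\in\mathbb R^N$ of tentative scores, set

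$$z^0_{\ell,v}=\langle y_v-\ell+1\rangle,\qquad h^0_v=k,$$

and for $j=1,\dots,J$,

$$p^j=(k+1)\,F_{r_j}(z^{j-1}),\qquad h^j_v=\max_{\ell\in[n]_0}\min\{p^j_{\ell,v},\,k\},\qquad z^j_i=\langle p^j_i-k\rangle.$$

Here $p^j_i\in[0,k+1]$ is the progress of slot $i$ in stage $j$. Its first $k$ units are spent on deleting the outgoing edges of its vertex, and its last unit admits the slot to the next stage. These quantities depend on $y$ but not on the graph.

Now let $G\in\mathcal G_n(k)$. For an edge $(u,v)$, let $\pi(u,v)\in[k]$ be the position of $v$ when $N^+(u)$ is listed in increasing order. The edges of $u$ are deleted in this order, so the remaining indegree of $v$ in stage $j\in[J]_0$ is

$$d^j_v=\sum_{u\in N^-(v)}\big\langle\pi(u,v)-h^j_u\big\rangle.$$

In particular $d^0=0$. For $s\in[J]_0$, define new scores by

$$\Phi^s(y)_v=\max_{j\in[s]_0}\big(\sigma_j(d^j_v)-2j\big),$$

and let $\Phi=\Phi^J$. Because of the penalty $2j$, a late stage affects the score of a vertex only if it reveals many nominations that earlier stages missed. We write $z^j(y)$, $d^j(y)$, and so on when the argument matters.

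> **Algorithm 1:** Nested deletion mechanism with $J$ stages
>
> **Input:** A graph $G\in\mathcal G_n(k)$.
>
> 1. Take any $y\in\mathbb R^N$ with $\Phi(y)=y$.
> 2. Let $(\ell,w)$ be the greatest slot with $z^J_{\ell,w}(y)=1$.
> 3. Return $\{w\}$.

We must show that both steps can be carried out and that the result does not depend on the choice of $y$. We start with three observations that hold for every $y$.

First, for each $j\in[J]_0$ at most $r_j$ vertices $u$ have $h^j_u>0$. This follows from Lemma 1 for $j\ge1$ and from $r_0\ge n$ for $j=0$. The edges of all other vertices count fully, so

$$0\le\delta^-(v)-d^j_v\le r_j\quad\text{for all }v,\qquad\sum_{v\in N}\big(\delta^-(v)-d^j_v\big)\le kr_j. \tag{3}$$

Second, if $j\ge1$ and $z^j_i>0$, then $p^j_i>k$, and thus $z^{j-1}_i>0$ by Lemma 1. Consequently,

$$z^J_{\ell,v}>0\quad\Longrightarrow\quad y_v>\ell-1\ \text{ and }\ h^j_v=k\text{ for all }j\in[J]_0. \tag{4}$$

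Third, the new scores are accurate:

$$\max\Big\{0,\ \frac{\delta^-(v)}L-2J-1\Big\}\le\Phi(y)_v\le\frac{\delta^-(v)}L. \tag{5}$$

To see this, note that the term for $j=0$ in the definition of $\Phi(y)_v$ is zero. By (2) and (3), each other term is at most $\delta^-(v)/L-1$. The term for $j=J$ is at least $(\delta^-(v)-r_J)/L-2J$, and $r_J\le L$.

By (5), the continuous map $\Phi$ sends $\mathbb R^N$ into $[0,n]^N$. Brouwer's theorem therefore provides a fixed point, and all fixed points lie in $[0,n]^N$.

The next lemma is the heart of the analysis. It says that a perturbation of $y$ is divided between the new scores and the list that leaves stage $s$, without being amplified.

**Lemma 2.** *For all $s\in[J]_0$ and $y,y'\in\mathbb R^N$,*

$$\|\Phi^s(y)-\Phi^s(y')\|+K^{-s}\,\|z^s(y)-z^s(y')\|\le\|y-y'\|.$$

*Proof.* For a vector $a$ computed from the scores, let $D(a)=\|a(y)-a(y')\|$. Applying (1) to the slots of each vertex gives $D(z^0)\le\|y-y'\|$.

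Let $j\in[J]$. For $p\in[0,k+1]$ we have $p=\min\{p,k\}+\langle p-k\rangle$. Both summands are nondecreasing in $p$, so their absolute changes add up to the absolute change of $p$. A maximum changes by at most the sum of the absolute changes of its arguments. Together with Part 2 of Lemma 1, this gives

$$D(h^j)+D(z^j)\le D(p^j)\le K\,D(z^{j-1}).$$

For each $u$, the positions $\pi(u,v)$ with $v\in N^+(u)$ are distinct integers. Applying (1) to the outgoing edges of each vertex thus gives $D(d^j)\le D(h^j)$, and therefore

$$K^{-j}D(d^j)\le K^{-(j-1)}D(z^{j-1})-K^{-j}D(z^j).$$

Finally, $d^0$ is constant and $\sigma_j$ has Lipschitz constant $K^{-j}$. Hence

$$D(\Phi^s)\le\sum_{j=1}^sK^{-j}D(d^j)\le D(z^0)-K^{-s}D(z^s)\le\|y-y'\|-K^{-s}D(z^s).\qquad∎$$

Taking $s=J$ shows that **all fixed points of $\Phi$ have the same final list $z^J$**. It remains to show that this list contains a good slot. Here we use that edges are deleted one at a time, which makes each stage respect a lattice.

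**Lemma 3.** *Let $s\in[J]_0$ and $y\in K^{-s}\mathbb Z^N$. Then $\Phi^s(y)\in K^{-s}\mathbb Z^N$ and $z^s(y)\in\{0,1\}^I$.*

*Proof.* For $j\in[s]_0$, let $\Lambda_j=K^{j-s}\mathbb Z$. This is an additive group containing $\mathbb Z$, and every such subgroup of $\mathbb R$ is closed under minima, maxima, and truncation.

We show by induction that the coordinates of $z^j$ and $d^j$ lie in $\Lambda_j$. This is clear for $j=0$. For $j\in[s]$, the coordinates of $3z^{j-1}$ lie in the group $3\Lambda_{j-1}=\frac1{k+1}\Lambda_j$, which contains $\mathbb Z$. The same is then true of the coordinates of $F_{r_j}(z^{j-1})$. Hence the coordinates of $p^j$ lie in $\Lambda_j$, and so do those of $h^j$, $z^j$, and $d^j$.

Since $\Lambda_s=\mathbb Z$, the vector $z^s$ is integral. Since $L$ is an integer, $(d^j_v-mL)/K^j\in\Lambda_0$ for all $j\in[s]_0$ and all integers $m$. Thus $\sigma_j(d^j_v)\in\Lambda_0$, and $\Phi^s(y)_v\in\Lambda_0$. ∎

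A fixed point of $\Phi$ need not be a fixed point of $\Phi^s$. However, the stages after $s$ affect only a few scores, and this suffices to make $z^s$ nearly integral.

**Lemma 4.** *Let $y$ be a fixed point of $\Phi$. Then $\operatorname{frac}(z^s(y))\le r_{s+1}/6$ for every $s\in[J-1]_0$, and $z^J(y)\in\{0,1\}^I$.*

*Proof.* Let $s\in[J]_0$ and $B_s=\{v\in N:\Phi^s(y)_v\ne y_v\}$. We first show that

$$\operatorname{frac}(z^s(y))\le|B_s|/2. \tag{6}$$

Obtain $\bar y$ by rounding each coordinate of $y$ to a nearest multiple of $K^{-s}$. By Lemma 3, each $\Phi^s(\bar y)_v$ is also such a multiple. For $v\notin B_s$ we therefore have

$$|y_v-\bar y_v|\le|y_v-\Phi^s(\bar y)_v|=|\Phi^s(y)_v-\Phi^s(\bar y)_v|.$$

For $v\in B_s$ we have $|y_v-\bar y_v|\le K^{-s}/2$. Summing over $v$ and applying Lemma 2,

$$\begin{aligned}\|y-\bar y\|&\le\|\Phi^s(y)-\Phi^s(\bar y)\|+K^{-s}|B_s|/2\\&\le\|y-\bar y\|-K^{-s}\|z^s(y)-z^s(\bar y)\|+K^{-s}|B_s|/2.\end{aligned}$$

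Hence $\|z^s(y)-z^s(\bar y)\|\le|B_s|/2$. As $z^s(\bar y)$ is integral by Lemma 3, this proves (6).

Since $B_J=\emptyset$, the vector $z^J(y)$ is integral. Now let $s<J$ and $v\in B_s$. Then $\Phi(y)_v>\Phi^s(y)_v$, so some $j>s$ satisfies $\sigma_j(d^j_v)-2j>\sigma_s(d^s_v)-2s$. By (2) and (3),

$$\frac{\delta^-(v)}L+1-2(s+1)>\frac{d^s_v}L-2s,$$

which means that $\delta^-(v)-d^s_v>L$. Using (3) once more,

$$|B_s|\le\frac{kr_s}L\le\frac{r_s}{3b}=\frac{r_{s+1}}3.$$

The lemma now follows from (6). ∎

*Proof of Theorem 1.* Let $G\in\mathcal G_n(k)$, let $y$ be a fixed point of $\Phi$, and let $v^*$ be a vertex with indegree $\Delta$.

We first show that Algorithm 1 is well defined. The slot $i_0=(\lfloor y_{v^*}\rfloor,v^*)$ satisfies $z^0_{i_0}=1$. Suppose that $s<J$ and $z^s_{i_s}=1$. Lemma 4 and $r_{s+1}\ge2$ give

$$\operatorname{frac}(z^s)\le r_{s+1}/6\le(r_{s+1}-1)/3.$$

By Part 3 of Lemma 1, some slot $i_{s+1}\succeq i_s$ has $p^{s+1}_{i_{s+1}}=k+1$, and thus $z^{s+1}_{i_{s+1}}=1$. By induction, the slot $(\ell,w)$ in Algorithm 1 exists and satisfies $(\ell,w)\succeq i_0$. By Lemma 2, it is the same for all fixed points.

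For the additive guarantee, (4) gives $y_w>\ell-1\ge\lfloor y_{v^*}\rfloor-1>y_{v^*}-2$. Since $y=\Phi(y)$, it follows from (5) that

$$\frac{\delta^-(w)}L\ge y_w>y_{v^*}-2\ge\frac\Delta L-2J-3.$$

Hence $\Delta-\delta^-(w)<(2J+3)L$.

For impartiality, let $G'$ be a $w$-neighbor of $G$. The vectors $h^j(y)$ and $z^j(y)$ do not depend on the graph, and $h^j_w(y)=k$ for all $j$ by (4). In both graphs, the outgoing edges of $w$ therefore contribute nothing to any $d^j(y)$. All other edges, and their positions $\pi$, are the same in the two graphs. So $y$ is also a fixed point of the map associated with $G'$. As the output for $G'$ can be read off from any of its fixed points, it is again $\{w\}$.

The running time is established in Appendix B. ∎

*Proof of Corollary 1.* Note that $3kb\le6k^{J/(J+1)}n^{1/(J+1)}$.

For Part 1, let $x=\sqrt{\log n\log K}$. If $K>n$, then $2^x\ge n$ and it suffices to select a fixed vertex. Otherwise let $J=\lfloor\sqrt{\log n/\log K}\rfloor$. Then $1\le J\le x$, $3k\le K^J\le2^x$, and $n^{1/(J+1)}\le2^x$. The guarantee of Theorem 1 is thus at most $(2x+3)2^{2x+1}$, and $\log K\le3\log(k+1)$.

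In Part 2, sufficiency follows from Part 1. Necessity follows from Theorem 2 of [5], which states that for $k\le n-1$, every impartial and $\alpha$-additive deterministic mechanism on $\mathcal G_n(k)$ has $\alpha\ge k$.

For Part 3, apply Theorem 1 with a constant $J$ attaining the minimum. For $J=\lceil1/\sqrt\kappa\rceil$ we have $J^2\kappa\ge1$, so $(1+J\kappa)/(J+1)\le J\kappa\le\sqrt\kappa+\kappa$. For $J=2$ and $\kappa<1/3$, both $2\kappa$ and $(1+2\kappa)/3$ are less than $(1+\kappa)/2$. ∎

Each stage costs a factor of order $k$, so two stages already cost $k^2$. This is why our improvement ends at $\kappa=1/3$. We leave open whether the exponent $(1+\kappa)/2$ is optimal for any $\kappa\in[1/3,1)$.

## 4 A Tight Impossibility Result for Insulated Mechanisms

Impartiality prevents the winner from changing the outcome. The mechanism of Proposition 1 does more, since it denies influence to every vertex with large indegree. We now show that even a weak form of this property forces a loss of order $\sqrt{kn}$.

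Call a mechanism $f$ *$\alpha$-insulated* if $f(G)=f(G')$ whenever $G'$ is a $v$-neighbor of $G$ and, in $G$, we have $\delta^-(v)=\Delta>\alpha$. The condition concerns only vertices of maximum indegree, and only graphs on which $\alpha$-additivity is a nontrivial requirement.

**Theorem 2.** *If a mechanism on $\mathcal G_n(k)$ is $\alpha$-additive and $\alpha$-insulated, then $\alpha\ge\lfloor\sqrt{kn}/2\rfloor-1$. Conversely, for $\alpha=4\sqrt{kn}$ there is an impartial mechanism with both properties.*

The idea is that a large group of tied leaders can temporarily make any other voter a leader. That voter can then withdraw support from the winner without changing the outcome.

*Proof.* The second statement follows from Proposition 1. For the first, let $m=\lfloor\sqrt{kn}/2\rfloor-1$, and suppose that $f$ has both properties for some $\alpha<m$. Since $\alpha\ge0$, we have $m\ge1$.

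Fix a set $A$ of $m+1$ vertices and let $U=N\setminus A$. Then $|U|\ge n/2\ge m$ and $m(m+1)\le kn/4\le k|U|$. Go through $U$ cyclically and give each vertex of $A$, in turn, the next $m$ vertices as its in-neighbors. These $m$ vertices are distinct, and no vertex of $U$ is used more than $k$ times. We obtain a graph $G\in\mathcal G_n(k)$ in which vertices of $A$ have indegree $m$ and outdegree $0$, and vertices of $U$ have indegree $0$. Because $\alpha<m$, we must have $f(G)=\{w\}$ for some $w\in A$.

For each in-neighbor $u$ of $w$, make the following changes one edge at a time.

1. Each of the $m$ vertices of $A\setminus\{w\}$ adds an edge to $u$.
2. The vertex $u$, which now has indegree $m$, removes its edge to $w$.
3. Each vertex of $A\setminus\{w\}$ removes its edge to $u$.

All graphs along the way belong to $\mathcal G_n(k)$ and have maximum indegree $m>\alpha$, and every change is made by a vertex of indegree $m$. The outcome therefore remains $\{w\}$. In the last graph $w$ has indegree $0$, so the loss is $m>\alpha$, a contradiction. ∎

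## Appendix A. Proof of Lemma 1

For Part 1, if $F_r(z)_i>0$, then $z_i>1/3$ and so $\langle3z_i\rangle=1$. If there were $r+1$ such slots, the smallest of them would satisfy $\sum_{i'\succ i}\langle3z_{i'}\rangle\ge r$. This would give $F_r(z)_i=0$, a contradiction.

For Part 2, by the triangle inequality we may assume that $z$ and $z'$ differ in a single coordinate $i$, and that $z_i$ and $z'_i$ both lie in $[1/3,1]$ or both lie in $[0,1/3]$.

In the first case $\langle3z_i\rangle=\langle3z'_i\rangle=1$. Only coordinate $i$ of the output can change, and it changes by at most $3|z_i-z_i'|$.

In the second case, coordinate $i$ of the output is zero for both inputs. Only the coordinates in $C=\{c\in I: c\prec i,\ z_c>1/3\}$ can change. For $c\in C$, let

$$t_c=\sum_{i'\succ c,\ i'\ne i}\langle3z_{i'}\rangle,$$

so that $F_r(z)_c=\min\{\langle3z_c-1\rangle,\langle r-3z_i-t_c\rangle\}$. The same formula holds for $z'$ with $z'_i$ in place of $z_i$. If $c,c'\in C$ and $c\succ c'$, then $t_{c'}\ge t_c+\langle3z_c\rangle=t_c+1$. By (1), the total change is at most $3|z_i-z'_i|$.

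For Part 3, let $i^*$ be the greatest slot with $z_{i^*}\ge2/3$. It exists and satisfies $i^*\succeq i$. Every $i'\succ i^*$ has $z_{i'}<2/3$, and thus $\langle3z_{i'}\rangle\le3\min\{z_{i'},1-z_{i'}\}$. It follows that

$$\sum_{i'\succ i^*}\langle3z_{i'}\rangle\le3\operatorname{frac}(z)\le r-1.$$

Both terms in the minimum defining $F_r(z)_{i^*}$ are therefore equal to $1$. ∎

## Appendix B. Running Time in Theorem 1

If $L>n$, selecting a fixed vertex satisfies all claims of the theorem. Assume therefore that $L\le n$, so that $K^J\le n$ and $J\le\log n$. Let $y^*$ be a fixed point of $\Phi$. It suffices to compute $z^J(y^*)$.

For any $y$, Lemma 2 and the triangle inequality give

$$K^{-J}\|z^J(y)-z^J(y^*)\|\le\|y-y^*\|-\|\Phi(y)-y^*\|\le\|y-\Phi(y)\|.$$

If $\|y-\Phi(y)\|\le1/(4n)$, then $z^J(y)$ is within distance $1/4$ of $z^J(y^*)$. The latter is integral by Lemma 4 and can thus be recovered by rounding.

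To find such a $y$, let $\varepsilon=1/(8n^3)$, $y^{(0)}=0$, and $y^{(t+1)}=(1-\varepsilon)\Phi(y^{(t)})$. By Lemma 2, the map $(1-\varepsilon)\Phi$ is a contraction with factor $1-\varepsilon$. By (5), all values of $\Phi$ have norm at most $n^2$. Hence

$$\|y^{(t)}-\Phi(y^{(t)})\|\le\|y^{(t)}-y^{(t+1)}\|+\varepsilon n^2\le\big((1-\varepsilon)^t+\varepsilon\big)n^2.$$

The right-hand side is at most $1/(4n)$ for $t=\lceil\varepsilon^{-1}\ln\varepsilon^{-1}\rceil=O(n^3\log n)$. Each iteration uses polynomially many arithmetic operations and multiplies a common denominator of the coordinates by at most $K^J/\varepsilon\le8n^4$. All numbers therefore have polynomial length. ∎
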